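\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\MI}{\mathrm{MI}}

\title{The Resolution Limit of Creator Competition\\ in High-Dimensional Recommenders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommenders embed users and items in hundreds of dimensions, far too many for any realistic number of creators to fill. We determine what exposure-maximizing creators produce in this regime. Users have a fixed number of arbitrarily distributed features and $d$ isotropic idiosyncratic tastes. There are $n$ creators, and recommendation is softmax at a small temperature $\tau\ge0$, top-1 included. We prove that, as $d$ and $n$ grow, \emph{every} equilibrium (pure, mixed, or coarse correlated) approaches an optimal lossy compression of the user features. Up to scale, the limit depends on $n$, $d$ and $\tau$ only through the \emph{resolution}
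\[
\delta=\max\Bigl\{n^{-2/d},\ \tfrac{2}{1+\sqrt{1+4/(d\tau^2)}}\Bigr\},
\]
which we assume stays away from zero. Thus embedding dimension acts like exploration, and exploration has no effect below a critical temperature. We find the sharp threshold at which content collapses to one genre. We also find the exact share of content made for a minority group, which is below its share of users, falls with $d$ and $\tau$, and can be zero. The proof reaches all equilibria through a geometric inequality: in high dimension, no arrangement of small, comparable spherical caps covers noticeably more than a random one.
\end{abstract}

\section{Introduction}

In 2016, YouTube described a retrieval model which placed a million videos in a space of dimension 256 \citep{covington}. A million points are very few for such a space. A codebook of $n$ vectors leaves at least a fraction $n^{-2/d}$ of the variance of a $d$-dimensional standard Gaussian unexplained \citep{berger}, and here $n^{-2/d}\approx0.9$. Creators on such a platform can always find a direction which nobody occupies. Existing theories of large spatial markets describe the opposite situation, where competitors fill the space and supply comes to mirror demand.

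\citet{hron} introduced \emph{exposure games} to predict what content a recommender rewards. Their numerical audits found two effects. More exploration made content less diverse, and a larger embedding dimension tilted content towards the majority gender. They proved a version of the first effect for very high temperature. The second was left as an observation. It is puzzling, since a more expressive model should be better at telling groups apart.

We solve exposure games in the high-dimensional limit, for demand which consists of arbitrary low-dimensional features and isotropic idiosyncratic tastes (Section~\ref{sec:setting}). Section~\ref{sec:eq} shows that all equilibria approach the solution of a rate--distortion problem, whose only parameter is an explicit function of $n$, $d$ and $\tau$. Section~\ref{sec:audit} turns this into a closed-form audit in which both effects appear. They have a common cause. Tastes which the catalog is too small to resolve act as noise in the ranking, as exploration does, and noise lets mainstream items take traffic from specialized ones.

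\subsection{Setting and the demand model}\label{sec:setting}

In an exposure game, each of $n$ producers picks a unit vector $s_i$. A consumer $c\sim P_c$ is shown item $i$ with probability proportional to $\exp(\langle c,s_i\rangle/\tau)$. When $\tau=0$ (\emph{hardmax}), the consumer is shown a top-scoring item, with ties broken in any way. The utility $u_i(s)$ is the probability that item $i$ is shown, so $\sum_iu_i=1$.

\begin{definition}\label{def:demand}
Fix $k\ge1$ and a law $Q$ on $\R^k$ with finite second moment. A \emph{spiked demand} is the law of $c=(a,b)\in\R^k\times\R^d$, where the \emph{features} $a$ have law $Q$, the \emph{idiosyncratic tastes} $b$ are rotation invariant given $a$, and $\|b\|/\sqrt d\to1$ in probability as $d\to\infty$.
\end{definition}

The main example is $b\sim N(0,I_d)$. The features carry whatever an auditor cares about, such as group membership or the leading taste factors. Raising $d$ means that the model picks up further tastes, each of unit variance. Scores and temperature are measured in the same unit. We write $x_i\in\R^k$ for the feature coordinates of the item $s_i\in S^{k+d-1}$.

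\begin{definition}\label{def:eq}
An \emph{$\epsilon$-equilibrium} is a random profile $s=(s_1,\dots,s_n)$, independent of the consumer, such that $\E\,u_i(s',s_{\setminus i})\le\E\,u_i(s)+\epsilon/n$ for every producer $i$ and every fixed item $s'$.
\end{definition}

This is a coarse correlated equilibrium, with tolerance measured relative to the average exposure $1/n$. It covers all pure and mixed Nash equilibria, symmetric or not. Mixed ones exist by \citet[Theorem~1]{hron}. It also covers the time-averaged play of learners whose average regret is at most $\epsilon/n$.

\subsection{Related work}

The closest works are \citet{hron} and \citet{jagadeesan}. The latter characterize when a hardmax game with production costs has a single-genre symmetric equilibrium, and solve examples with two user types. \citet{yao} bound user welfare over coarse correlated equilibria of related games. \citet{lovett} find when the fully collapsed profile of a proportional-share game is stable, and study its bifurcations numerically. None of these identifies equilibrium content when the dimension grows with the number of creators.

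For hardmax location games with many players, \citet{osborne}, \citet{nunez} and \citet{frongillo} show that equilibrium supply converges to demand. They work on a fixed interval or with finitely many relevant positions. Our results show that this conclusion fails once $d$ is of order $\log n$. The qualitative idea that heterogeneity or differentiation in other attributes leads firms to agglomerate is due to \citet{depalma} and \citet{irmen}. The bound from which we start, that no item beats the equilibrium catalog for more than a $1/n$ fraction of users, also appears in work on stable lotteries and alignment games \citep{cheng,cai}.

The limiting problem is classical. It is quadratic rate--distortion \citep{berger,csiszar,rose}, or equivalently nonparametric maximum likelihood for Gaussian mixtures \citep{lindsay}. Its optimality conditions and special solutions are known; what is new is that it governs exposure games. Our exponential race resembles that of \citet{li}, and the critical temperature is a freezing transition of the kind found by \citet{derrida}.

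Finally, our geometric tool concerns partial coverings, a subject going back to \citet{erdos}. \citet{hoehner} showed that random caps are asymptotically optimal among antipodal families of subexponential size. We need exponentially many caps with no symmetry, and give a direct proof based on normal comparison \citep{plackett,slepian}. We make no priority claim for this tool on its own.

\section{Equilibria in high-dimensional exposure games}\label{sec:eq}

We state the limit theorem, then the inequality behind it, then two extensions. Proofs are in the appendix.

\subsection{The resolution law}

Let $\theta(d\tau^2)$ be the root in $[0,1)$ of $\theta^2=d\tau^2(1-\theta)$. Define the \emph{resolution} and the \emph{score scale} by
\begin{equation}\label{eq:delta}
\delta_n=\max\{n^{-2/d},\,\theta(d\tau^2)\},\qquad \omega=\sqrt{d(1-\delta_n)} .
\end{equation}
A larger value of $\delta_n$ means a coarser market. For $\delta>0$, consider the rate--distortion problem
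\begin{equation}\label{eq:RD}
\text{minimize}\quad \E\|a-\xi\|^2+2\delta\,\MI(a;\xi)\quad\text{over laws of $(a,\xi)\in\R^k\times\R^k$ with $a\sim Q$},
\end{equation}
where $\MI$ is mutual information in nats. For a measure $\pi$ on $\R^k$, put
\[
K(a,\xi)=\exp\Bigl(\frac{\langle a,\xi\rangle-\|\xi\|^2/2}{\delta}\Bigr),\qquad
z_\pi(a)=\int K(a,\xi)\,\pi(\mathrm d\xi),\qquad
D_\pi(\xi)=\E\,\frac{K(a,\xi)}{z_\pi(a)} .
\]
If a probability measure $\pi$ has $D_\pi\le1$ everywhere, then
\begin{equation}\label{eq:gibbs}
Q(\mathrm da)\,\frac{K(a,\xi)}{z_\pi(a)}\,\pi(\mathrm d\xi)
\end{equation}
solves \eqref{eq:RD}. The solution is unique if, for example, the support of $Q$ has an interior point (Lemma~\ref{lem:KT}).

\begin{theorem}\label{thm:main}
Take a sequence of exposure games with spiked demand in which $n,d\to\infty$, $\tau\to0$ (possibly $\tau=0$), and $\delta_n\to\delta>0$. In each game take any $\epsilon$-equilibrium, with $\epsilon\to0$. Let $I$ be the producer shown to the consumer $c=(a,b)$, and let $J$ be a uniformly random producer. Every subsequence has a further subsequence along which:
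\begin{enumerate}
\item[(i)] \emph{Production.} The law of $\omega x_J$ converges weakly to a probability measure $\pi$ with $D_\pi\le1$.
\item[(ii)] \emph{Consumption.} The law of $(a,\omega x_I)$ converges weakly to \eqref{eq:gibbs}, which solves \eqref{eq:RD} and has $\xi$-marginal $\pi$.
\item[(iii)] \emph{Match quality.} $\langle c,s_I\rangle/\omega\to1$ in probability. Hence the squared cosine between a consumer and the item shown tends to $1-\delta$.
\end{enumerate}
When \eqref{eq:RD} has a unique solution, the whole sequence converges.
\end{theorem}

The condition $\delta>0$ holds whenever $n\le e^{O(d)}$. No symmetry or independence is assumed of the producers.

Formula \eqref{eq:delta} has a simple explanation. The idiosyncratic score of a given item has density roughly proportional to $(1-w^2/d)^{d/2}$. Suppose that winning items score about $\omega$. The log-density falls there at rate $\beta=\omega/(1-\omega^2/d)$, so a small score bonus $y$ multiplies the chance of winning by $e^{\beta y}$. Spending $x$ on features earns $\langle a,x\rangle$ and, through the norm constraint, costs about $\omega\|x\|^2/2$. With $\xi=\omega x$, the net multiplier is $K(a,\xi)$ for $\delta=1-\omega^2/d$. The winning score is limited by the size of the catalog, which requires $\delta^{d/2}\ge1/n$, and by exploration, which requires $\beta\le1/\tau$. These are the two terms in \eqref{eq:delta}.

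\subsection{Why coordination does not help}

That explanation treats the scores of different items as independent. Producers, however, can arrange themselves in any pattern. If they could tile the consumers without overlap, an outsider would earn only half as much as against a random catalog. A factor of two would leave the equilibrium shares undetermined. The next result rules this out.

\begin{theorem}\label{thm:caps}
For every $\gamma\in(0,1)$ and $\eta>0$ there is $h_0$ with the following property. Let $U$ be uniform on $S^{d-1}$, and take finitely many caps $C_i=\{\sqrt d\,\langle U,y_i\rangle>h_i\}$ with $\|y_i\|=1$. If all the heights $h_i$ lie in $[h,\min\{4h,\gamma\sqrt d\}]$ for some $h\ge h_0$, then
\[
\Prob\Bigl(U\notin\bigcup_iC_i\Bigr)\ \ge\ \exp\Bigl(-\sum_i\Prob(C_i)\Bigr)-\eta .
\]
\end{theorem}

For instance, $n\le e^{O(d)}$ equal caps of total measure one cover at most $1-1/e+o(1)$ of the sphere as $n,d\to\infty$. Random caps attain this value.

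In the game, Theorem~\ref{thm:caps} lets any producer secure about $D_\pi(\xi)/n$ by combining features $\xi/\omega$ with a random idiosyncratic direction. Some producer earns at most $1/n$, so $D_\pi\le1$. Since $D_\pi$ averages to one under $\pi$, the bound is tight, and this determines who is shown what.

\subsection{Fixed temperatures and finite populations}

If the temperature does not vanish, the norm constraint survives in the limit.

\begin{proposition}\label{prop:hot}
Let $\tau>0$ be fixed, $n,d\to\infty$ and $\epsilon\to0$. Then (i) and (ii) hold with $\delta=1$, $\omega=1/\tau$, and $\xi$ restricted throughout to the ball $\|\xi\|\le1/\tau$.
\end{proposition}

Audits use a finite set of users, which has no rotational symmetry. The law persists if users are numerous enough, even though the producers know the sample.

\begin{proposition}\label{prop:sample}
In Theorem~\ref{thm:main}, replace the demand by the empirical law of $m$ independent draws from it, where $m/(nd\log n)\to\infty$. There are events of probability tending to one such that, for all samples in these events, (i) and (ii) hold for every sequence of $\epsilon$-equilibria with $\epsilon\to0$.
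\end{proposition}

\section{A pre-deployment audit in closed form}\label{sec:audit}

\subsection{Setup}

Theorem~\ref{thm:main} replaces the search for an equilibrium of $n$ players in $k+d$ dimensions by a convex problem over measures on $\R^k$. Throughout this section, $(a,\xi)$ and $\pi$ are a limit given by that theorem. We call a point in the support of $\pi$ a \emph{genre}. Items of one genre share their features, but can differ in their idiosyncratic coordinates. All statements concern the rescaled features $\xi$.

\subsection{Results}

\textbf{Diversity.} The market reproduces the demand after removing noise of variance $\delta$ from it.

\begin{corollary}\label{cor:div}
We have $\E[a\mid\xi]=\xi$. As $\delta$ increases, the mismatch $\E\|a-\xi\|^2$ is nondecreasing, while the total variance of content and $\MI(a;\xi)$ are nonincreasing. The mismatch tends to zero as $\delta\downarrow0$. If $Q=Q_0*N(0,\delta I)$, then $\pi=Q_0$. If $Q=N(\mu,\Sigma)$ with $\Sigma$ nonsingular, then $\pi=N(\mu,(\Sigma-\delta I)_+)$, where negative eigenvalues are replaced by zero.
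\end{corollary}

Since $\delta_n$ increases with $d$, a larger embedding erases feature diversity even under top-1 recommendation. Exploration matters only above the critical temperature
\[
\tau_c=\frac{n^{-2/d}}{\sqrt{d(1-n^{-2/d})}} ,
\]
at which the two terms of \eqref{eq:delta} agree. Below $\tau_c$, both $\delta_n$ and $\omega$ take their hardmax values, so exploration is asymptotically free of incentive effects. Above $\tau_c$, neither depends on $n$, so recruiting more creators does not restore diversity.

\textbf{Collapse to a single genre.} Let $\sigma^2\in[0,\infty]$ be the sub-Gaussian constant of $Q$: the least number with $\E e^{\langle\lambda,a-\E a\rangle}\le e^{\sigma^2\|\lambda\|^2/2}$ for all $\lambda\ne0$.

\begin{corollary}\label{cor:collapse}
If $\delta>\sigma^2$, the only genre is $\E a$. If $\delta<\sigma^2$, there are at least two genres. For $0<\sigma^2<1$, the threshold $\delta_n=\sigma^2$ is the dimension
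\[
d^*=\min\Bigl\{\frac{2\log n}{\log(1/\sigma^2)},\ \frac{\sigma^4}{(1-\sigma^2)\tau^2}\Bigr\}.
\]
\end{corollary}

\textbf{Content for a minority.} Let $k=1$. Put a majority at $a=0$ and a minority of mass $\alpha\in(0,1/2)$ at $a=\Delta>0$. If $\Delta^2>4\delta$, let $p\in(0,1/2)$ be the unique solution of
\[
\frac{1}{1-2p}\log\frac{1-p}{p}=\frac{\Delta^2}{2\delta}.
\]
Otherwise let $p=1/2$.

\begin{corollary}\label{cor:minority}
If $\alpha\le p$, there is a single genre, at $\alpha\Delta$. If $\alpha>p$, there are exactly two, at $p\Delta$ and $(1-p)\Delta$. In that case the share of content in the minority's genre is
\[
\frac{\alpha-p}{1-2p}\ <\ \alpha .
\]
This share tends to $\alpha$ as $\delta\downarrow0$. It decreases strictly in $\delta$, and vanishes once $\delta\ge\Delta^2(1-2\alpha)\big/\bigl(2\log\frac{1-\alpha}{\alpha}\bigr)$.
\end{corollary}

So $p$ is the audience which a group must exceed to get a genre of its own. It stays positive as $n\to\infty$, as long as $d$ grows at least like $\log n$.

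As an illustration, take $\alpha=0.29$ and $n=100$, as in the MovieLens audit of \citet{hron}, together with $\tau=0$ and a hypothetical gap $\Delta=2$. The formula gives a minority share of $29\%$ at $d=3$ and $18\%$ at $d=50$. The direction agrees with their finding. These numbers evaluate an asymptotic formula at small sizes, and are not a fit to their data.

The loss comes from structure finer than the resolution. If each group is itself Gaussian along the feature axis, with variance at least $\delta$, then Corollary~\ref{cor:div} shows that the mixture weights are preserved.

\section{Discussion}

In high dimension, competition for exposure computes a lossy code for the audience. Every equilibrium does so, and one number sets its resolution. This gives a mechanism for both effects observed by \citet{hron}. It also shows that an embedding size chosen for predictive accuracy can decide whether a group receives content of its own. Within the model, $\delta$ can be measured directly, as one minus the squared cosine between users and their recommendations.

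The results have limits. They are asymptotic and come without rates. They do not cover $\delta_n\to0$, or merely local equilibria such as those found by gradient ascent. Idiosyncratic tastes are assumed isotropic. For a general Gaussian spectrum we expect a reverse water-filling level to take the place of $\delta$, but we have not proved this. As in the original model, producers are identical and control their embeddings fully.

\appendix
\section{Proofs}

\textbf{Notation.} We write $\phi$ and $\tail$ for the standard normal density and tail. The vector $U$ is uniform on $S^{d-1}$, and $W=\sqrt d\,U_1$. The density of $W$ is $f=f(0)e^{-\psi}$, where $f(0)\to(2\pi)^{-1/2}$ and
\[
\psi(w)=-\tfrac{d-3}{2}\log(1-w^2/d),\qquad \psi'(w)=\frac{(1-3/d)\,w}{1-w^2/d}
\]
on $(-\sqrt d,\sqrt d)$, with $\psi=\infty$ elsewhere. For $d\ge6$ we have $\psi''\ge1/2$. For fixed $\gamma<1$, $\psi''$ is bounded on $|w|\le\gamma\sqrt d$, uniformly in $d$. The ratio $\psi'(w)/w$ increases for $w>0$.

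\subsection{The covering inequality}

\begin{lemma}\label{lem:gauss}
There is a function $\mathrm{err}(T)$, tending to $0$ as $T\to\infty$, with the following property. If $X_1,X_2,\dots$ are finitely many jointly Gaussian standard normal variables and all $t_i\ge T\ge2$, then
\[
\Prob(X_i\le t_i\ \forall i)\ge \exp\Bigl(-\sum_i\tail(t_i)\Bigr)-\mathrm{err}(T).
\]
\end{lemma}

\begin{proof}
Let $p_i=\tail(t_i)$ and $\Lambda=\sum_ip_i$. If $\Lambda>\log T$, the claim holds with error $1/T$. Assume $\Lambda\le\log T$.

Let $R$ be the correlation matrix of $X$. Put $X^\vartheta=\sqrt\vartheta X+\sqrt{1-\vartheta}\,Z$, where the $Z_i$ are new independent standard normals, and let $F(\vartheta)=\Prob(X^\vartheta_i\le t_i\ \forall i)$. The function $F$ is continuous on $[0,1]$. Write $\phi_2(\cdot,\cdot\,;\varrho)$ for the standard bivariate normal density with correlation $\varrho$. By the identity of \citet{plackett}, the derivative of a nondegenerate Gaussian orthant probability in its $(i,j)$ correlation is this density at $(t_i,t_j)$ times a conditional probability. Hence, for $\vartheta<1$,
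\[
F'(\vartheta)\ge-\sum_{i<j:\ R_{ij}<0}|R_{ij}|\,\phi_2(t_i,t_j;\vartheta R_{ij}).
\]
For $\varrho\in(-1,0]$ and $t,t'\ge1$, set $g=1/(1-\varrho^2)\ge1$. Then
\[
\phi_2(t,t';\varrho)=\phi(t)\phi(t')\sqrt g\,e^{-(g-1)(t^2+t'^2)/2-g|\varrho|tt'}\le\phi(t)\phi(t')e^{-|\varrho|tt'}.
\]
Now use $ye^{-y}\le1/e$, and $\phi(t)/t\le2\tail(t)$ for $t\ge1$. For $\vartheta\ge1/2$, each summand is at most $\phi(t_i)\phi(t_j)/(t_it_j)\le4p_ip_j$, so $F'\ge-2\Lambda^2$. With $\vartheta=1-1/T$ this gives
\[
F(1)\ge F(\vartheta)-2\Lambda^2/T .
\]

Let $q_i=\Prob(X_i^\vartheta>t_i\mid X)$, so that $\E q_i=p_i$. We have $0\le e^{-q}-(1-q)\le q^2$ on $[0,1]$. Conditional independence and Jensen's inequality therefore give
\[
F(\vartheta)=\E\prod_i(1-q_i)\ge\E e^{-\sum_iq_i}-\sum_i\E q_i^2\ge e^{-\Lambda}-\sum_i\E q_i^2 .
\]
Here $\E q_i^2$ is the probability that two standard normals with correlation $\vartheta$ both exceed $t_i$. Their sum then exceeds $2t_i$. Since $\tail/\phi$ is decreasing,
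\[
\E q_i^2\le\tail\bigl(t_i\sqrt{2/(1+\vartheta)}\bigr)\le p_i\exp\Bigl(-\frac{t_i^2}{2}\cdot\frac{1-\vartheta}{1+\vartheta}\Bigr)\le p_ie^{-T/4}.
\]
Take $\mathrm{err}(T)=1/T+2(\log T)^2/T+e^{-T/4}\log T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:caps}]
We generate $U$ by a small Gaussian step from another uniform point, and apply Lemma~\ref{lem:gauss} to the step. Fix $T\ge2$. We may assume $\Lambda:=\sum_i\Prob(C_i)\le T$, since otherwise the claim holds with error $e^{-T}$. Limits below are taken as $h\to\infty$, which forces $d\to\infty$.

\textbf{(I) The coupling.} Let $\kappa=4T/h$. Take $U^0$ uniform on the sphere and, given $U^0$, a standard Gaussian vector $\Gamma$ in its orthogonal complement. By rotation invariance,
\[
U=\frac{\sqrt d\,U^0+\kappa\Gamma}{\sqrt d\,N},\qquad N=\sqrt{1+\kappa^2\|\Gamma\|^2/d},
\]
is uniform. With probability $1-o(1)$ we have $N\ge N_-:=\sqrt{1+\kappa^2(1-d^{-1/4})}$. Define
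\[
W_i=\sqrt d\,\langle U^0,y_i\rangle,\quad \nu_i=\sqrt{1-W_i^2/d},\quad X_i=\frac{\langle\Gamma,y_i\rangle}{\nu_i},\quad t_i=\frac{h_iN_--W_i}{\kappa\nu_i}.
\]
Given $U^0$, the $X_i$ are jointly Gaussian standard normals and the $t_i$ are constants. Also $\sqrt d\,\langle U,y_i\rangle=(W_i+\kappa\nu_iX_i)/N$. So $N\ge N_-$ and $X_i\le t_i$ together imply $U\notin C_i$.

\textbf{(II) One cap.} We claim that, uniformly over the allowed heights,
\begin{equation}\label{eq:onecap}
\E\,\tail(t_i)=(1+o(1))\,\Prob(C_i),\qquad \Prob(t_i<T)\le(e^{-4T^2}+o(1))\,\Prob(C_i).
\end{equation}
Put $\beta_i=\psi'(h_i)$. Then $\beta_i\to\infty$ and $\kappa\beta_i$ is bounded. It suffices to prove \eqref{eq:onecap} along sequences on which $\kappa\beta_i\sqrt{1-h_i^2/d}$ converges. Its limit $\lambda$ satisfies $4T\le\lambda<\infty$.

Substitute $W_i=h_i+u/\beta_i$. The density of $u$, divided by $f(h_i)/\beta_i$, is at most $e^{-u}$ by convexity of $\psi$. It tends to $e^{-u}$ for each $u$, because $\psi''$ is bounded near $h_i$. In particular $\Prob(C_i)\sim f(h_i)/\beta_i$. The formula for $\psi'$ gives $\beta_ih_i(N_--1)\to\lambda^2/2$. Hence, for each $u$,
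\[
t_i=\frac{\beta_ih_i(N_--1)-u}{\kappa\beta_i\nu_i}\longrightarrow\frac\lambda2-\frac u\lambda .
\]
For $u<0$ we have $t_i\ge|u|/(\kappa\beta_i)$, so dominated convergence applies to both quantities in \eqref{eq:onecap}. Divided by $\Prob(C_i)$, they tend respectively to
\[
\int_\R e^{-u}\,\tail\Bigl(\frac\lambda2-\frac u\lambda\Bigr)\mathrm du=\E e^{\lambda Z-\lambda^2/2}=1
\quad\text{and}\quad
\int_{\lambda^2/2-\lambda T}^\infty e^{-u}\,\mathrm du\le e^{-4T^2},
\]
where $Z$ is standard normal. This proves \eqref{eq:onecap}.

\textbf{(III) All caps.} Apply Lemma~\ref{lem:gauss} given $U^0$, on the event that all $t_i\ge T$. A union bound, Jensen's inequality and \eqref{eq:onecap} yield
\begin{align*}
\Prob\Bigl(U\notin\bigcup_iC_i\Bigr)
&\ge\E e^{-\sum_i\tail(t_i)}-\mathrm{err}(T)-\sum_i\Prob(t_i<T)-o(1)\\
&\ge e^{-\Lambda}-\mathrm{err}(T)-Te^{-4T^2}-o(1).
\end{align*}
Choose $T$ large, and then $h_0$ large.
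\end{proof}

\subsection{The score of one item}

Limits are now taken along the sequence in Theorem~\ref{thm:main}. Put $\beta=\omega/\delta_n$. From \eqref{eq:delta},
\[
\psi'(\omega)=(1-3/d)\beta,\qquad \beta\tau\le1,\qquad \psi(\omega)\le(1-3/d)\log n,
\]
and at least one of the two inequalities is an equality. Moreover $\omega\to\infty$. Indeed, either $\omega=\delta_n/\tau$, or $\omega^2=d(1-n^{-2/d})\ge\min\{d/2,\log n\}$.

Let $G$ be a standard Gumbel variable independent of $W$. For $a\in\R^k$, $r>0$ and $\|x\|\le1$, put
\[
S(x)=\langle a,x\rangle+\rho\,rW+\tau G,\qquad\rho=\sqrt{1-\|x\|^2}.
\]
Define $t_1=t_1(r)$ by $\Prob(S(0)>t_1)=1/n$. For $v>0$, let $t_v=t_1-\beta^{-1}\log v$.

\begin{lemma}\label{lem:tail}
Let $r\to1$. The following hold uniformly over $\|x\|\le1$, $a$ in a bounded set, and $v$ in a compact subset of $(0,\infty)$:
\begin{enumerate}
\item[(a)] $n\,\Prob\bigl(S(x)>t_v,\ |W-\omega|>\eta\omega\bigr)\to0$ for every $\eta\in(0,1)$;
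\item[(b)] $n\,\Prob(S(x)>t_v)-vK(a,\omega x)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a)} Let $\bar w=t_1/r$. For fixed $L\ge0$, put
\[
\Psi_L(w)=\psi(w)+\frac r\tau(\bar w-L-w)_+ .
\]
When $\tau=0$, the last term is $0$ for $w\ge\bar w-L$ and $\infty$ otherwise. The probability $\Prob(G>y)$ lies between $e^{-y_+}/2$ and $e^{-y_+}$. So for every Borel set $A$, up to absolute constant factors,
\begin{equation}\label{eq:laplace}
\Prob(rW+\tau G>t_1-rL,\ W\in A)\asymp\int_Ae^{-\Psi_L(w)}\,\mathrm dw .
\end{equation}
Let $w_L$ be the minimizer of $\Psi_L$ and $m_L$ its minimum. Strong convexity gives $\Psi_L(w)\ge m_L+(w-w_L)^2/4$.

We first show that $w_L\sim\omega$. For any $\eta\in(0,1)$, convexity gives $\psi((1-\eta)\omega+1)\le(1-\eta/2)\log n$ eventually. Hence $\Prob(W>(1-\eta)\omega,\,G>0)>1/n$ eventually, and so $\bar w\ge(1-o(1))\omega$. In particular $\bar w-L>0$, and
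\[
w_L=\min\{\bar w-L,\ \hat w\},\qquad\text{where }\psi'(\hat w)=r/\tau\quad(\hat w=\sqrt d\text{ if }\tau=0).
\]
Since $\psi'(w)/w$ increases and $r/\tau\ge r\beta$, we have $\hat w\ge(1-o(1))\omega$. If $\beta\tau=1$, the same monotonicity gives $\hat w\sim\omega$. Otherwise $\psi(\omega)\sim\log n$. In that case \eqref{eq:laplace} gives $1/n=O(e^{-m_0})=O(e^{-\psi(w_0)})$. Thus $\psi(w_0)\le(1+o(1))\psi(\omega)$, and convexity gives $w_L\le w_0\le(1+o(1))\omega$. In both cases $w_L\sim\omega$.

Because $\delta>0$, we have $\psi'=O(\omega)$ on $[0,(1+o(1))\omega]$. The second term of $\Psi_0$ is nonincreasing. Applying \eqref{eq:laplace} with $L=0$ and $A=[w_0,w_0+1]$ therefore gives $1/n\ge e^{-m_0-O(\omega)}$. Also $m_0\le\Psi_0(w_L+L)\le m_L+O(\omega)$. Hence
\begin{equation}\label{eq:atyp}
n\,\Prob\bigl(rW+\tau G>t_1-rL,\ |W-\omega|>\eta\omega\bigr)\le e^{O(\omega)}\int_{|w-\omega|>\eta\omega}e^{-(w-w_L)^2/4}\,\mathrm dw\to0 .
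\end{equation}

For a large enough fixed $L$, the event $S(x)>t_v$ implies $rW_++\tau G>t_1-rL$. So \eqref{eq:atyp} handles $W\ge0$. The part with $W<0$ has probability at most $\Prob(\tau G>t_1-rL)$. This is at most a constant times $\Prob(rW+\tau G>t_1-rL,\ 0\le W\le1)$, which is $o(1/n)$ by \eqref{eq:atyp}.

\textbf{(b)} First let $x=0$ and fix $u\in\R$. Let $A_\eta=[(1-\eta)\omega,(1+\eta)\omega]$ for small $\eta$. On $A_{2\eta}$ we have $\psi'=\beta(1+O(\eta)+o(1))$. Shifting $W$ by $u/(r\beta)$ gives
\[
\Prob\bigl(S(0)>t_1+u/\beta,\ W\in A_\eta\bigr)=e^{-u+O(\eta)+o(1)}\,\Prob\bigl(S(0)>t_1,\ W\in A_\eta-u/(r\beta)\bigr).
\]
By (a), dropping either restriction on $W$ costs $o(1/n)$. Letting $\eta\to0$ gives $n\Prob(S(0)>t_1+u/\beta)\to e^{-u}$. By monotonicity in $u$,
\begin{equation}\label{eq:exp}
n\,\Prob(S(0)>t_1+u_n/\beta)\to e^{-u}\qquad\text{whenever }u_n\to u\in(-\infty,\infty].
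\end{equation}

For general $x$, it suffices to treat sequences along which $a$ and $v$ converge, and $\omega x$ either converges or tends to infinity. We have
\[
\beta\,(S(x)-S(0))=\frac{\langle a,\omega x\rangle-\omega^2(1-\rho)\,rW/\omega}{\delta_n},
\]
and by (a) we may restrict to $W\in A_\eta$. If $\omega x\to\xi$, the right side is $\log K(a,\xi)+O(\eta)+o(1)$. Then \eqref{eq:exp} and $\eta\to0$ give the limit $vK(a,\xi)$. If $\|\omega x\|\to\infty$, the right side tends to $-\infty$ uniformly on $A_\eta$, because $1-\rho\ge\|x\|^2/2$. Then both terms in (b) tend to zero.
\end{proof}

\subsection{Stand-alone statements}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $b=r\sqrt d\,U$, with $U$ uniform and independent of $(a,r)$. Choose $\eta_n\to0$ with $\Prob(|r-1|>\eta_n)\to0$. Lemma~\ref{lem:tail} holds uniformly over $|r-1|\le\eta_n$. Other values of $r$ affect the bounded expectations below by $o(1)$, and we set $t_1(0)=0$.

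Write $s_i=(x_i,\rho_iy_i)$ with $\|y_i\|=1$. Let $W_i=\sqrt d\,\langle U,y_i\rangle$ and $S_i=\langle c,s_i\rangle+\tau G_i$, where the $G_i$ are independent standard Gumbels. By the Gumbel representation of softmax, we may take $I$ to be a maximizer of $S_i$. Given $(a,r,s)$, the pair $(S_i,W_i)$ has the law of $(S(x_i),W)$.

Let $\pi_n$ be the law of $\omega x_J$. Pass to a subsequence along which $\pi_n$ converges vaguely to a measure $\pi$ of mass at most one, and write $z=z_\pi$. Fix a Borel set $B\subseteq\R^k$ with $\pi(\partial B)=0$. Let $z^B(a)=\int_BK(a,\xi)\pi(\mathrm d\xi)$, and define
\[
Y_n^B=\min_{i:\ \omega x_i\in B}e^{-\beta(S_i-t_1(r))},
\]
with $\min\emptyset=\infty$. Thus $Y^B_n\ge v$ exactly when no item with $\omega x_i\in B$ scores above $t_v$. Define $z^{B^c}$ and $Y_n^{B^c}$ likewise, and let $Y_n=\min\{Y_n^B,Y_n^{B^c}\}$. Along a further subsequence, $(a,Y_n^B,Y_n^{B^c})$ converges in law in $\R^k\times[0,\infty]^2$ to some $(a,Y^B,Y^{B^c})$. Put $Y=\min\{Y^B,Y^{B^c}\}$.

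\textbf{(I) A bound for every random profile.} We show that, almost surely,
\begin{equation}\label{eq:poisson}
\Prob(Y^B>v,\ Y^{B^c}>v'\mid a)\ge\exp\bigl(-vz^B(a)-v'z^{B^c}(a)\bigr)\qquad\text{for all }v,v'\ge0 .
\end{equation}
Fix $v,v'>0$. Let $E_i$ be the event that $S_i$ exceeds its threshold, which is $t_v$ if $\omega x_i\in B$ and $t_{v'}$ otherwise. Given $(a,r,s,G_1,\dots,G_n)$, this event has the form $\{W_i>h_i\}$ for some $h_i\in[-\infty,\infty]$.

Let $\eta=\delta/4$. Discard the caps with $h_i>(1+\eta)\omega$, and raise the remaining heights to at least $(1-\eta)\omega$. The part removed from $E_i$ lies in $E_i\cap\{|W_i-\omega|\ge\eta\omega\}$. By Lemma~\ref{lem:tail}(a), these parts have total probability $o(1)$ given $(a,r)$. Since $(1+\eta)^2(1-\delta)<1$, Theorem~\ref{thm:caps} applies to the new caps with $h=\omega/2$ and a fixed $\gamma<1$. Each new cap lies inside the old one. Averaging over $s$ and the $G_i$ by Jensen's inequality,
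\[
\Prob(Y_n^B\ge v,\ Y_n^{B^c}\ge v'\mid a,r)\ge\exp\Bigl(-\sum_i\Prob(E_i\mid a,r)\Bigr)-o(1),
\]
uniformly for bounded $a$ and $|r-1|\le\eta_n$. By Lemma~\ref{lem:tail}(b), the sum equals
\[
v\int_BK(a,\xi)\,\pi_n(\mathrm d\xi)+v'\int_{B^c}K(a,\xi)\,\pi_n(\mathrm d\xi)+o(1).
\]
This tends to $vz^B(a)+v'z^{B^c}(a)$, because $K(a,\cdot)$ is continuous and vanishes at infinity.

Now integrate against a nonnegative, continuous, compactly supported function of $a$. The set $[v,\infty]\times[v',\infty]$ is closed, so the portmanteau theorem gives the required lower bound for $\Prob(Y^B\ge v,\,Y^{B^c}\ge v'\mid a)$. It holds almost surely for all positive rational $v,v'$ at once. Approximating from above gives \eqref{eq:poisson}.

\textbf{(II) A deviation.} Some producer has expected utility at most $1/n$. Fix $\xi\in\R^k$, and let this producer switch to $(\xi/\omega,\rho y)$, where $\rho=\sqrt{1-\|\xi\|^2/\omega^2}$ and $y$ is uniform and independent of everything else. This is a mixture of fixed items, so it earns at most $(1+\epsilon)/n$.

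Use a fresh Gumbel for the new item. Given the consumer and all the original scores, the new score has the law of $S(\xi/\omega)$. The new item is certainly shown if this score exceeds $\max_iS_i=t_{Y_n}$. By Lemma~\ref{lem:tail}(b) and monotonicity in $v$, for every $L>0$ and every continuous, compactly supported $\varphi$ with values in $[0,1]$,
\[
1+\epsilon\ \ge\ \E\bigl[\varphi(a)K(a,\xi)\min\{Y_n,L\}\bigr]-o(1).
\]
Pass to the limit, and then let $\varphi\uparrow1$ and $L\uparrow\infty$. This gives $\E[K(a,\xi)Y]\le1$. On the other hand, \eqref{eq:poisson} gives $\Prob(Y>v\mid a)\ge e^{-vz(a)}$, and so $\E[Y\mid a]\ge1/z(a)$. Therefore
\begin{equation}\label{eq:squeeze}
D_\pi(\xi)\le\E[K(a,\xi)\,Y]\le1\qquad\text{for all }\xi .
\end{equation}
In particular $\pi\ne0$, so $z>0$ everywhere. By Fubini's theorem, $1=\int D_\pi\,\mathrm d\pi\le\pi(\R^k)$. Hence $\pi$ is a probability measure and $\pi_n\to\pi$ weakly. This proves (i).

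\textbf{(III) The equality case.} We now know that $D_\pi=1$ holds $\pi$-almost everywhere. So \eqref{eq:squeeze} is an equality for some $\xi$. As $K>0$, this forces $\E[Y\mid a]=1/z(a)$, and hence $\Prob(Y>v\mid a)=e^{-vz(a)}$ for all $v\ge0$. In particular $0<Y<\infty$ almost surely. For any $\zeta>0$, this identity and \eqref{eq:poisson} give
\begin{align*}
\Prob(Y^B\le Y^{B^c}\mid a)
&\le\sum_{j\ge0}\Bigl[\Prob(Y>j\zeta\mid a)-\Prob\bigl(Y^B>(j+1)\zeta,\ Y^{B^c}>j\zeta\mid a\bigr)\Bigr]\\
&\le\sum_{j\ge0}e^{-j\zeta z(a)}\bigl(1-e^{-\zeta z^B(a)}\bigr).
\end{align*}
As $\zeta\to0$, the last sum tends to $z^B(a)/z(a)$.

The event $\omega x_I\in B$ implies $Y_n^B\le Y_n^{B^c}$, which is a closed condition. So for bounded continuous $\varphi\ge0$,
\[
\limsup\E\bigl[\varphi(a)\mathbf 1\{\omega x_I\in B\}\bigr]\le\E\bigl[\varphi(a)z^B(a)/z(a)\bigr].
\]
The same holds for $B^c$. The two expectations on the left sum to $\E\varphi(a)$, as do the two on the right. Both bounds are therefore limits. These limits do not depend on the further subsequence chosen for $B$, so they hold along the subsequence which defines $\pi$. Since $B$ was any $\pi$-continuity set, $(a,\omega x_I)$ converges in law to \eqref{eq:gibbs}. Lemma~\ref{lem:KT} completes the proof of (ii).

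\textbf{(IV) Match quality.} If $|W_I-\omega|>\eta\omega$, then either $Y_n\ge v$, or some $i$ has $S_i>t_v$ and $|W_i-\omega|>\eta\omega$. The second event has vanishing probability, by Lemma~\ref{lem:tail}(a) and tightness of $a$. The first has limiting probability at most $\Prob(Y\ge v)$, which tends to zero as $v\to\infty$. So $W_I/\omega\to1$ in probability. By (ii), $x_I\to0$ in probability. Hence $\langle c,s_I\rangle/\omega\to1$. Finally, $\|c\|^2/d\to1$ in probability and $\omega^2/d\to1-\delta$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hot}]
Take $\delta=1$ and $\beta=\omega=1/\tau$, and redefine $t_1(r)=\tau\log(n\,\E e^{rW/\tau})$. Then $\Prob(S(x)>t_v\mid W)=1-e^{-H}$, where
\[
H=\frac{v\,e^{(\langle a,x\rangle+\rho rW)/\tau}}{n\,\E e^{rW/\tau}} .
\]
Since $\E e^{\lambda W}\to e^{\lambda^2/2}$ locally uniformly in $\lambda$, we get $n\E H-vK(a,x/\tau)\to0$ and $n\E H^2\to0$. This gives Lemma~\ref{lem:tail}(b), with the same uniformity.

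Given the consumer and the profile, no $E_i$ occurs with probability exactly $\exp(-\sum_iH_i)$, where $H_i$ is the value of $H$ for item $i$ and its threshold. Jensen's inequality gives \eqref{eq:poisson} directly. Steps (II) and (III) now apply as written, for $\|\xi\|\le1/\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Fix a profile, the $G_i$, and $B$. An event of the form
\[
\{a\le a_0\text{ coordinatewise},\ Y_n^B\ge v,\ Y_n^{B^c}\ge v'\}
\]
is an intersection of at most $n+k$ half-spaces in the vector $(c,t_1(r))\in\R^{k+d+1}$. The class of all such intersections has VC dimension $O(nd\log n)$ \citep[Lemma~3.2.3]{blumer}. For a class of VC dimension $V$, the expected largest difference between empirical and true probabilities is $O(\sqrt{V/m})$ \citep[Theorem~8.3.23]{vershynin}. So, with probability tending to one, this difference is $o(1)$ and only an $o(1)$ fraction of the sample has $|r-1|>\eta_n$.

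For such samples and any random profile, $(a,Y_n^B,Y_n^{B^c})$ has the same limit laws under the empirical and the true demand. Step (I) did not use the equilibrium property, so these laws satisfy \eqref{eq:poisson}. The estimate in Step (II) is conditional on the consumer, so it holds for the empirical demand. The rest of Steps (II) and (III) uses only the limit law.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:div}]
Replacing $\xi$ by $\E[a\mid\xi]$ does not increase mutual information. It strictly lowers the mismatch unless the two agree. So they agree, and the total variance of $\xi$ is that of $a$ minus the mismatch.

Let $(M,N)$ and $(M',N')$ be the mismatch and information at $\delta<\delta'$. Optimality gives $M+2\delta N\le M'+2\delta N'$ and $M'+2\delta'N'\le M+2\delta'N$. Adding these gives $N'\le N$, and then the first gives $M\le M'$. For any $\eta>0$, some finitely valued function of $a$ has mismatch below $\eta$. Comparing with it shows $\limsup_{\delta\downarrow0}M\le\eta$.

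If $Q=Q_0*N(0,\delta I)$, then $Q$ has density $(2\pi\delta)^{-k/2}e^{-\|a\|^2/2\delta}z_{Q_0}(a)$, so $D_{Q_0}\equiv1$. In the Gaussian case, translate and rotate so that $\mu=0$ and $\Sigma=\mathrm{diag}(\lambda_j)$. The stated measure then has
\[
D(\xi)=\prod_{j:\ \lambda_j<\delta}\exp\bigl(-(\delta-\lambda_j)\xi_j^2/2\delta^2\bigr)\le1 .
\]
In both cases Lemma~\ref{lem:KT} gives optimality and uniqueness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:collapse}]
For the point mass at $\E a$,
\[
D(\E a+\delta\lambda)=e^{-\delta\|\lambda\|^2/2}\,\E e^{\langle\lambda,a-\E a\rangle}.
\]
If $\delta>\sigma^2$, this is below one for all $\lambda\ne0$. By Lemma~\ref{lem:KT}, the point mass is then the only solution. If $\delta<\sigma^2$, it exceeds one for some $\lambda$. A single genre would have to lie at $\E\xi=\E a$, which contradicts Theorem~\ref{thm:main}(i). Solving $\delta_n=\sigma^2$ for $d$ gives $d^*$.
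\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minority}]
We optimize over posterior beliefs, as in \citet{kamenica}. Since $\E[a\mid\xi]=\xi$, the variable $q=\xi/\Delta$ is the conditional probability of the minority given $\xi$. Conversely, any law of $q$ on $[0,1]$ with mean $\alpha$ arises in this way from a feasible pair. Write $\mathsf h$ for binary entropy. The objective in \eqref{eq:RD} is then $2\delta\mathsf h(\alpha)+\E g(q)$, where
\[
g(q)=\Delta^2q(1-q)-2\delta\,\mathsf h(q),\qquad g'(q)=-(1-2q)\bigl(2\delta\ell(q)-\Delta^2\bigr),
\]
and $\ell(q)=(1-2q)^{-1}\log\frac{1-q}{q}$.

The function $\ell(q)=2\,\mathrm{artanh}(1-2q)/(1-2q)$ decreases strictly from $\infty$ to $2$ on $(0,1/2)$. Since $g$ is symmetric about $1/2$, its minimizers are exactly $p$ and $1-p$. On $(0,p)$, the function $-g'$ is a product of positive decreasing factors, so $g$ is strictly convex and decreasing on $[0,p]$.

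If $\alpha<p$, the tangent to $g$ at $\alpha$ has negative slope and lies strictly below $g$ at every other point of $[0,1]$. Hence $q=\alpha$ almost surely. If $\alpha\ge p$, the minimum of $\E g(q)$ is attained only when $q\in\{p,1-p\}$, and the constraint $\E q=\alpha$ fixes the weights.

Finally, $p$ tends to $0$ as $\delta\downarrow0$, and increases strictly with $\delta$ while below $1/2$. The share has derivative $(2\alpha-1)/(1-2p)^2<0$ in $p$. It reaches zero when $\ell(\alpha)=\Delta^2/2\delta$. This value of $\delta$ is the sub-Gaussian constant of \citet{kearns}, in agreement with Corollary~\ref{cor:collapse}.
\end{proof}

\subsection{Inline statements}

The following optimality conditions are standard \citep{csiszar,lindsay}. We include the short proof.

\begin{lemma}\label{lem:KT}
Let $\pi$ be a probability measure with $D_\pi\le1$. Then \eqref{eq:gibbs} has $\xi$-marginal $\pi$ and solves \eqref{eq:RD}. Every solution has the form \eqref{eq:gibbs} for a measure $\pi'$ which is carried by $\{D_\pi=1\}$ and satisfies $z_{\pi'}=z_\pi$ $Q$-almost surely. If the support of $Q$ has an interior point, then $\pi'=\pi$. The same holds with $\xi$ restricted to a closed ball.
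\end{lemma}

\begin{proof}
Since $\int D_\pi\,\mathrm d\pi=1$, we have $D_\pi=1$ $\pi$-almost everywhere. So the marginal $D_\pi\cdot\pi$ equals $\pi$.

Take any feasible law with finite objective. Let $\pi'$ be its $\xi$-marginal and $\pi'_a$ its conditional law given $a$. The function $\log z_{\pi'}$ is $Q$-integrable, as it lies between $-C(1+\|a\|)$ and $\|a\|^2/2\delta$. The objective equals
\[
\E\|a\|^2+2\delta\,\E\,\mathrm{KL}\bigl(\pi'_a\,\big\|\,K(a,\cdot)\pi'/z_{\pi'}(a)\bigr)-2\delta\,\E\log z_{\pi'}(a).
\]
Moreover,
\[
\E\log\frac{z_{\pi'}}{z_\pi}\le\E\frac{z_{\pi'}}{z_\pi}-1=\int D_\pi\,\mathrm d\pi'-1\le0 .
\]
So the objective is at least $\E\|a\|^2-2\delta\,\E\log z_\pi$, which \eqref{eq:gibbs} attains. The equality cases give the stated form of the solutions.

If the support of $Q$ has an interior point, the continuous functions $z_{\pi'}$ and $z_\pi$ agree on an open set. They are Laplace transforms of $e^{-\|\xi\|^2/2\delta}\pi'$ and $e^{-\|\xi\|^2/2\delta}\pi$, so $\pi'=\pi$.
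\end{proof}

\end{document}
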